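\documentclass[aps,prapplied,reprint,longbibliography,floatfix]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}{\mathrm{ip}}
\newcommand{\inn}{\mathrm{i}}
\newcommand{\IPC}{C_{\mathrm{ip}}}
\newcommand{\IC}{C_{\mathrm{i}}}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Local Conservation of Capacity in Dynamical Learning Systems,\\ with Sharp Remainders}
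\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The information-processing capacity $\IPC$ and the innovation capacity $\IC$ of a noisy reservoir add up to the rank of its readout covariance. We show that for every stationary reservoir this law, due to Polloreno, is the sum of a bulk law that holds at each frequency and a boundary law. The two capacities have spectral densities, and their sum is one and the same integer $q$ at almost every frequency. For a readout that sees $b$ consecutive outputs, the capacity of any time-invariant class of tasks differs from $b$ times its integrated density by at most $\sum_j\sigma_j$, where the $\sigma_j$ are the canonical correlations between past and future outputs. This holds for all $b\ge1$, with no assumption of linearity, Gaussianity or conditioning. When the sum is finite, the total capacity in any frequency band obeys the stronger asymptotic bound $(2/\pi)\sum_j\arcsin\sigma_j$. Both bounds are attained for every finite list of correlations below one. The sum is finite for linear reservoirs and for all saturating networks with Gaussian noise. When it is infinite, we determine how far the capacity per step can depart from its bulk value. Finally, we characterize the pairs of densities that fading-memory reservoirs with independent drive can realize.
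\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A physical reservoir computer leaves its dynamics untrained and fits only a linear readout. The standard task-independent measure of its power is the information-processing capacity $\IPC$~\cite{dambre}, which noise pushes below the number of independent readouts~\cite{hu,note}. The deficit can be attributed to tasks that involve the noise~\cite{kubota,jungling}. Polloreno~\cite{polloreno} collected these tasks into an innovation capacity $\IC$ and proved that a readout $X_t\in\R^d$ with covariance $\Sigma_{XX}$ satisfies
\begin{equation}
\label{eq:old}
\IPC+\IC=\rank\Sigma_{XX}.
\end{equation}
More recent work reconstructs the noise-free capacity from noisy data~\cite{kotoku} and bounds the capacity of linear reservoirs at a fixed delay~\cite{nokkala}.

Equation~\eqref{eq:old} constrains one number. In practice the readout often sees a window of $b$ consecutive outputs~\cite{sakemi}. Applied to the window, \eqref{eq:old} gives the total capacity. It does not say how that total is divided between signal and noise, or between slow and fast tasks.

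We prove that in a stationary reservoir the conservation law is local, and that it determines these divisions up to a sharp boundary term. Each time-invariant class of tasks $A$ has a capacity density $c_A(\theta)$ at frequency $\theta$, and its capacity $C_A(b)$ on a window of length $b$ satisfies
\begin{gather}
c_{\ip}(\theta)+c_{\inn}(\theta)=q\quad\text{for almost every }\theta,
\label{eq:intro1}\\
-m_b\ \le\ C_A(b)-b\!\int_{-\pi}^{\pi} c_A(\theta)\frac{d\theta}{2\pi}\ \le\ \delta_b+m_b .
\label{eq:intro2}
\end{gather}
Here $q$ is the rank of the error covariance when $X_t$ is linearly predicted from its own past. The integer $\delta_b$ counts the canonical correlations between the window and its past that equal one, and $m_b$ is the sum of the others. The predictable and innovation boundary terms add up to exactly $\delta_b$, and at $b=1$ this returns \eqref{eq:old}.

Section~\ref{sec:simple} works out an example that turns out to be extremal. Section~\ref{sec:windows} introduces the correlations $\sigma_j$ between the whole past and the whole future, and bounds their sum for linear and nonlinear reservoirs. Section~\ref{sec:local} proves \eqref{eq:intro1} and \eqref{eq:intro2}, shows that both ends of \eqref{eq:intro2} are attained, and finds the realizable densities. Section~\ref{sec:geometry} shows that, when $\sum_j\sigma_j<\infty$, the total capacity in a band $I$ that occupies a fraction $\mu(I)$ of all frequencies satisfies the sharp bound
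\begin{equation}
\label{eq:intro3}
\begin{split}
\big|\IPC(b;I)+\IC(b;I)-qb\,\mu(I)\big|\qquad&\\
\le\frac2\pi\sum_j\arcsin\sigma_j&+o(1)
\end{split}
\end{equation}
as $b\to\infty$, uniformly in $I$.

The window capacity is the trace of one block Toeplitz matrix times the pseudoinverse of another. For nonsingular spectral densities, leading-order asymptotics of this kind are classical~\cite{grenander,mnt,tilli}, and the term $qb\,\mu(I)$ is a time--bandwidth count in the spirit of Ref.~\cite{landau}. The error estimates known to us assume regularity or power-law bounds on the densities~\cite{ginovyan,chong}. Ours allow singular matrix-valued spectra and are attained exactly. We use the Wold decomposition~\cite{rozanov}, past--future canonical correlations~\cite{akaike,jewell} and the geometry of two subspaces~\cite{halmos,davis}. The angle inequalities behind \eqref{eq:intro2} and \eqref{eq:intro3} are known in finite dimensions~\cite{knyazev,qiu}, and we prove the forms we need. The additional steps are to compare the window with a subspace whose capacities are exactly linear in $b$, and to prove a trace identity that converts band capacities into angles.

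\section{A two-channel example}
\label{sec:simple}

Let the input $u_t$ and the noise $\eta_t$ be independent sequences of independent standard Gaussian variables. Fix $0<\alpha<\pi/2$ and read out
\begin{equation}
\label{eq:example}
\begin{aligned}
X_{t,1}&=u_t\cos\alpha+\eta_t\sin\alpha,\\
X_{t,2}&=u_{t-1}\cos\alpha-\eta_{t-1}\sin\alpha .
\end{aligned}
\end{equation}
With the temperature $T=\tan^2\alpha$, the one-step capacities are $\IPC=2/(1+T)$ and $\IC=2T/(1+T)$. Heating appears to move all capacity into the innovation sector.

Now read the window $X_1,\dots,X_b$. The variables $X_{t,1}$ and $X_{t+1,2}$ span the plane of $u_t$ and $\eta_t$. The window therefore spans the planes with $1\le t\le b-1$ and two more unit vectors, $X_{1,2}$ and $X_{b,1}$, all mutually orthogonal. Each plane gives one unit to each sector, and each extra vector gives $\cos^2\alpha$ to $\IPC$. Hence
\begin{equation}
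\label{eq:example-cap}
\IPC(b)=b+\cos2\alpha,\qquad \IC(b)=b-\cos2\alpha .
\end{equation}
The whole temperature dependence is a boundary term.

Its size can be read off from the outputs alone. The past $(X_t)_{t\le0}$ spans the planes with $t\le-1$ and the vector $X_{0,1}$. Its only correlation with the window is $\E[X_{0,1}X_{1,2}]=\cos2\alpha$. We will see that no reservoir with this correlation has a larger boundary term.

\section{Capacity over Delay Windows}
\label{sec:windows}

\subsection{Windows, sectors and memory}

We use the model of Ref.~\cite{polloreno} in its stationary regime. Thus $(s_t,u_t,\eta_t)_{t\in\Z}$ is a stationary process with
\begin{equation}
s_t=F(s_{t-1},u_t,\eta_t),\qquad X_t=H(s_t)\in\R^d,
\end{equation}
where the state space is arbitrary and $X_t$ is centered and square-integrable. Let $\F_t$ be generated by all variables up to time $t$, and $\F^{\rm in}_t$ by the inputs up to time $t$. As in Sec.~III of Ref.~\cite{polloreno}, the noise does not feed back into the input:
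\begin{equation}
\label{eq:nofeedback}
\langle X_t\rangle:=\E[X_t\mid\F^{\rm in}_t]=\E[X_t\mid\F^{\rm in}_\infty].
\end{equation}
We write $\Delta X_t=X_t-\langle X_t\rangle$. The reservoir is \emph{independently driven} if $(u_t,\eta_t)$ is independent of $\F_{t-1}$. This implies \eqref{eq:nofeedback}, and we assume it only where stated.

Let $L^2_0$ be the complex Hilbert space of centered square-integrable functions of the process. The time shift $U$, with $UX_t=X_{t+1}$, is unitary on $L^2_0$. For a Borel set $I$ of frequencies on the circle, $\chi_I$ denotes the corresponding spectral projector of $U$. We write $d\mu=d\theta/2\pi$, $\|\cdot\|_1$ for the trace norm, and $xy^*$ for rank-one operators. All projectors are orthogonal.

For $b\in\N\cup\{\infty\}$, let $\Pi_b$ project onto the closed span $\HH_b$ of the coordinates of $X_t$, $1\le t\le b$. For $t\in\Z\cup\{\infty\}$, let $P_t$ project onto the closed span $\PP_t$ of the coordinates of $X_k$, $k\le t$. For finite $b$ we have $\dim\HH_b=\rank\Sigma_b$, where $\Sigma_b$ is the covariance of the stacked window.

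\begin{definition}[Sectors]
A \emph{sector} is a projector $A$ on $L^2_0$ that commutes with $U$. Its capacity on a window of length $b\in\N$ is $C_A(b)=\Tr(A\Pi_b)$. A \emph{partition} is a finite or countable family of mutually orthogonal sectors with sum $1$.
\end{definition}

Thus $C_A(b)=\sum_\ell\|\Pi_by_\ell\|^2$ for any orthonormal basis (ONB) $\{y_\ell\}$ of tasks in the sector, which is the usual summed capacity. The basic partition is
\[
A_{\ip}=\E[\,\cdot\mid\F^{\rm in}_\infty],\qquad A_{\inn}=1-A_{\ip}.
\]
By \eqref{eq:nofeedback}, $A_{\ip}$ agrees with $\E[\,\cdot\mid\F^{\rm in}_b]$ on $\HH_b$. The resulting $\IPC(b)$ and $\IC(b)$ are therefore the capacities of Ref.~\cite{polloreno} for the stacked window.

If $A$ is a sector, so is its restriction $A\chi_I$ to a band, and we write $C_A(b;I)=C_{A\chi_I}(b)$. The tasks that depend on a given noise source also form a sector, as do the input polynomials of degree at most $k$ when they are square-integrable.

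\begin{definition}[Memory]
The \emph{canonical correlations} $\sigma_j(b)\in[0,1]$ are the singular values of $P_0$ restricted to $\HH_b$. Put
\[
\delta_b=\#\{j:\sigma_j(b)=1\},\qquad m_b=\sum_{\sigma_j(b)<1}\sigma_j(b).
\]
The \emph{total memory} is $M=\|P_0\Pi_\infty\|_1\in[0,\infty]$. When $M<\infty$ we allow $b=\infty$ and write $\sigma_j=\sigma_j(\infty)$, so that $M=\sum_j\sigma_j$.
\end{definition}

These numbers depend only on the autocovariance of $X$. Since $\HH_b\subset\HH_\infty$,
\begin{equation}
\label{eq:Mb}
\delta_b+m_b=\|P_0\Pi_b\|_1\le M .
\end{equation}

\subsection{Linear and state-affine reservoirs}

The following is the usual rank argument from stochastic realization theory~\cite{akaike}.

\begin{proposition}[Memory of a state-affine reservoir]
\label{prop:affine}
Consider an independently driven reservoir with square-integrable state in $\R^n$ and
\[
s_t=\mathsf K(u_t,\eta_t)s_{t-1}+\mathsf v(u_t,\eta_t),\quad X_t=\mathsf C(s_t-\E s_t),
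\]
where $\mathsf K$ and $\mathsf v$ are integrable. Then $M\le\rank\E\mathsf K\le n$.
\end{proposition}

\begin{proof}
Put $\bar{\mathsf K}=\E\mathsf K$. Iterated conditioning gives $\E[X_t\mid\F_0]=\mathsf C\bar{\mathsf K}^t(s_0-\E s_0)$ for $t\ge1$. Elements of $\PP_0$ are $\F_0$-measurable, so $P_0\HH_\infty$ lies in the span of the coordinates of $P_0\bar{\mathsf K}(s_0-\E s_0)$. Hence $P_0\Pi_\infty$ is a contraction of rank at most $\rank\bar{\mathsf K}$.
\end{proof}

This covers linear reservoirs. By one-hot encoding it also covers any independently driven reservoir with $n$ states and an arbitrary readout.

\subsection{Saturating networks}

\begin{proposition}[Memory of a noisy saturating network]
\label{prop:saturating}
Consider an independently driven reservoir
\[
s_t=f(s_{t-1},u_t)+\sqrt T\,\eta_t,\qquad T>0,
\]
where $f$ is measurable with values in $[-1,1]^n$, and $\eta_t$ is standard Gaussian in $\R^n$ and independent of $u_t$. For every readout $H$,
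\begin{equation}
\label{eq:saturating}
M\le e^{n/(4T)}\bigg[\Big(\sum_{k\ge0}\frac{(4/T)^{k/2}}{\sqrt{k!}}\Big)^{n}-1\bigg]<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Put $y=f(s_0,u_1)$, $w=(y-\E y)/\sqrt T$ and $\zeta=w+\eta_1$. Then $\zeta$ is an invertible affine image of $s_1$, and
\[
\E w=0,\qquad |w_i|\le2/\sqrt T,\qquad \E|w|^2\le n/T.
\]
Let $\gamma$ be the standard Gaussian measure on $\R^n$. The density of $\zeta$ with respect to $\gamma$ at $z$ is $\E\,e^{w\cdot z-|w|^2/2}$. By Jensen's inequality it is at least $e^{-n/(2T)}$.

For $Z\in\HH_\infty$ the Markov property gives $\E[Z\mid\F_1]=g_Z(\zeta)$, where $g_Z$ depends linearly on $Z$. The density bound gives $\|g_Z\|_{L^2(\gamma)}\le e^{n/(4T)}\|Z\|$. Let $\hat g_Z(\mathbf k)$, for multi-indices $\mathbf k$, be the coefficients of $g_Z$ in the orthonormal Hermite basis. The Hermite generating function yields
\begin{align*}
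\E[Z\mid\F_0,u_1]&=\int g_Z(z)\,e^{w\cdot z-|w|^2/2}\,d\gamma(z)\\
&=\sum_{\mathbf k}\hat g_Z(\mathbf k)\frac{w^{\mathbf k}}{\sqrt{\mathbf k!}} .
\end{align*}
Apply $P_0$, extended by zero on constants. This writes $P_0\Pi_\infty$ as a sum over $\mathbf k\ne0$ of operators of rank at most one and norm at most $e^{n/(4T)}(4/T)^{|\mathbf k|/2}/\sqrt{\mathbf k!}$. Summing these norms gives \eqref{eq:saturating}.
\end{proof}

The bound is crude, but it does not depend on the weights, the nonlinearity, the input law or the number of readouts.

\section{Local Conservation of Capacity}
\label{sec:local}

Let $q=\dim(\PP_0\ominus\PP_{-1})\le d$, which is the rank of the covariance of the prediction error $X_0-P_{-1}X_0$. Choose a real ONB $\xi_0=(\xi_{0,1},\dots,\xi_{0,q})^\top$ of this space and put $\xi_t=U^t\xi_0$. The variables $\xi_{t,i}$ are orthonormal, and those with $1\le t\le b$ form an ONB of the range of
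\begin{equation}
E_b:=P_b-P_0 .
\end{equation}
The $\xi_t$ should not be confused with the Doob innovations $\Delta X_t$, since in general they contain both input and noise.

Orthonormality means that the spectral measure of $\xi$ is $\mu$ times the identity matrix $I_q$. For a sector $A$ we have $0\preceq A\chi_I\preceq\chi_I$. The spectral measure of the process $A\xi_t$ is therefore dominated by that of $\xi$, and it has a density $a_A$ with $0\preceq a_A(\theta)\preceq I_q$.

\begin{definition}[Capacity density and boundary term]
For a sector $A$, put
\begin{gather*}
c_A(\theta)=\Tr a_A(\theta),\qquad \bar c_A=\int c_A\,d\mu,\\
B_A(b)=C_A(b)-b\,\bar c_A .
\end{gather*}
\end{definition}

These quantities do not depend on the choice of $\xi_0$, and the density of $A\chi_I$ is $c_A$ times the indicator of $I$. Recall that $X$ is \emph{purely nondeterministic} if $\bigcap_t\PP_t=\{0\}$. We say that the reservoir has \emph{fading memory} if $X_t$ is a function of $(u_k,\eta_k)_{k\le t}$. An independently driven reservoir with fading memory is purely nondeterministic, by Kolmogorov's zero--one law.

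\begin{lemma}[Trace and spectral formulas for the density]
\label{lem:density}
For every sector $A$ and every $b\in\N$, $\Tr(AE_b)=b\,\bar c_A$. If $X$ is purely nondeterministic, then $X$, $\langle X\rangle$ and $\Delta X$ have spectral densities $\Sigma$, $S$ and $N$. In that case, almost everywhere, $\rank\Sigma(\theta)=q$ and
\begin{equation}
\label{eq:spectral}
\begin{aligned}
c_{\ip}(\theta)&=\Tr\big(S(\theta)\Sigma(\theta)^+\big),\\
c_{\inn}(\theta)&=\Tr\big(N(\theta)\Sigma(\theta)^+\big).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Since $A$ commutes with $U$,
\[
\Tr(AE_b)=\sum_{t=1}^b\sum_i\|A\xi_{t,i}\|^2=b\sum_i\|A\xi_{0,i}\|^2=b\,\bar c_A.
\]

In the purely nondeterministic case, $X_t=\sum_{k\ge0}G_k\xi_{t-k}$ with square-summable $d\times q$ matrices $G_k$. We may assume $q\ge1$. The coordinates of $G_0\xi_0=X_0-P_{-1}X_0$ span a space of dimension $q$, so $\rank G_0=q$. Some $q\times q$ minor of $\sum_kG_kz^k$ is therefore a nonzero function in the Hardy space $H^{2/q}$, and its boundary values are nonzero almost everywhere. So $G(\theta)=\sum_kG_ke^{-ik\theta}$ has full column rank almost everywhere, which gives $G^*(GG^*)^+G=I_q$.

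Now $\Sigma=GG^*$, and $AX_t=\sum_kG_kA\xi_{t-k}$ has spectral density $Ga_AG^*$. Hence $\Tr(Ga_AG^*\Sigma^+)=\Tr a_A$. Taking $A=A_{\ip}$ and $A=A_{\inn}$ proves \eqref{eq:spectral}.
\end{proof}

By Lemma~\ref{lem:density}, a single operator governs all boundary terms:
\begin{equation}
\label{eq:B}
B_A(b)=\Tr(AD_b),\qquad D_b:=\Pi_b-E_b .
\end{equation}
We find its spectrum from the normal form for two subspaces~\cite{halmos,davis}.

\begin{lemma}[Normal form of a window]
\label{lem:normal}
Let $b\in\N$, or let $b=\infty$ and $M<\infty$. Write $\sigma_j(b)=\sin\vartheta_j$ with $0\le\vartheta_j\le\pi/2$. There are an ONB $\{x_j\}$ of $\HH_b$, an ONB $\{e_j:\vartheta_j<\pi/2\}$ of $\range E_b$, and an orthonormal set $\{p_j:\vartheta_j>0\}$ in $\PP_0$, such that
\begin{equation}
\label{eq:normal}
x_j=e_j\cos\vartheta_j+p_j\sin\vartheta_j .
\end{equation}
Terms with coefficient zero are omitted. The operator $D_b$ is trace class. Its nonzero eigenvalues are $+1$, repeated $\delta_b$ times, and one pair $\pm\sigma_j(b)$ for each $j$ with $0<\sigma_j(b)<1$.
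\end{lemma}

\begin{proof}
Let $\{x_j\}$ be an orthonormal eigenbasis of the compact operator $\Pi_bP_0\Pi_b$ on $\HH_b$. The vectors $P_0x_j$ are orthogonal, with norms $\sin\vartheta_j$. Since $x_j=P_0x_j+E_bx_j$ and $P_0E_b=0$, the vectors $E_bx_j$ are also orthogonal, with norms $\cos\vartheta_j$. Normalizing the nonzero ones gives $p_j$, $e_j$ and \eqref{eq:normal}.

A vector in $\range E_b$ that is orthogonal to every $e_j$ is orthogonal to both $\HH_b$ and $\PP_0$. These spaces generate $\PP_b$, so the vector is zero. Thus the $e_j$ form a basis.

It follows that $D_b$ is the orthogonal direct sum of the operators $x_jx_j^*$ with $\vartheta_j=\pi/2$ and $x_jx_j^*-e_je_j^*$ with $0<\vartheta_j<\pi/2$. On the plane of $e_j$ and $p_j$, the latter has trace $0$ and determinant $-\sin^2\vartheta_j$.
\end{proof}

\begin{theorem}[Local conservation of capacity]
\label{thm:local}
Consider any stationary reservoir, any sector $A$ and any partition $\{A_k\}$.
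\begin{enumerate}
\item[(a)] \emph{Bulk law.} For almost every $\theta$, $\sum_kc_{A_k}(\theta)=q$.
\item[(b)] \emph{Boundary law.} For every $b\in\N$,
\begin{gather}
\sum_kB_{A_k}(b)=\delta_b=\rank\Sigma_b-qb,\label{eq:boundary}\\
-m_b\le B_A(b)\le\delta_b+m_b,\label{eq:two-sided}
\end{gather}
and $\sum_k|B_{A_k}(b)|\le\delta_b+2m_b$. In particular, $|C_A(b)-b\,\bar c_A|\le M$.
\item[(c)] \emph{Long windows.} Even if $M=\infty$, we have $m_b=o(b)$ and $\delta_b=\nu b+O(1)$ for an integer $0\le\nu\le d-q$. All limit points of $C_A(b)/b$ lie in $[\bar c_A,\bar c_A+\nu]$. If $q=d$ or $M<\infty$, then $\nu=0$.
\item[(d)] \emph{Sharpness.} Fix a finite list of numbers in $(0,1]$ and either end of \eqref{eq:two-sided}. There is a linear-Gaussian reservoir that, for every $b$, has this list as its nonzero canonical correlations and attains that end with $A=A_{\ip}$.
\end{enumerate}
\end{theorem}

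\begin{proof}
(a) For every Borel set $I$,
\begin{align*}
\int_I\sum_kc_{A_k}\,d\mu&=\sum_{k,i}\|A_k\chi_I\xi_{0,i}\|^2\\
&=\sum_i\|\chi_I\xi_{0,i}\|^2=q\,\mu(I).
\end{align*}

(b) By Lemma~\ref{lem:normal}, the positive and negative parts of $D_b$ have traces $\delta_b+m_b$ and $m_b$. Together with \eqref{eq:B} and $0\preceq A\preceq1$, this gives \eqref{eq:two-sided}. Summing \eqref{eq:B} over the partition gives $\Tr D_b$. This trace equals $\delta_b$ by the lemma, and $\rank\Sigma_b-qb$ by the definition of $D_b$. Also
\[
\sum_k|B_{A_k}(b)|\le\sum_k\Tr(A_k|D_b|)=\delta_b+2m_b.
\]
The last assertion follows from \eqref{eq:Mb}.

(c) By \eqref{eq:normal}, $\|(1-\Pi_b)e_j\|=\sigma_j(b)$. We evaluate $\Tr(E_b(1-\Pi_b))$ in the two bases $\{e_j\}$ and $\{\xi_{t,i}\}$, and use $\HH_t\subset\HH_b$ for $t\le b$. This gives
\begin{equation}
\label{eq:cesaro}
\sum_{\sigma_j(b)<1}\sigma_j(b)^2\le\sum_{t=1}^b\sum_i\|(1-\Pi_t)\xi_{t,i}\|^2 .
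\end{equation}
By stationarity, $\|(1-\Pi_t)\xi_{t,i}\|$ is the distance from $\xi_{0,i}\in\PP_0$ to the span of the coordinates of $X_{1-t},\dots,X_0$. It tends to zero, so \eqref{eq:cesaro} is $o(b)$. The sum on the left has $qb$ terms, and the Cauchy--Schwarz inequality gives $m_b=o(b)$.

Next, $\rank\Sigma_{b+1}-\rank\Sigma_b$ is the dimension of the span of the coordinates of $X_0$ modulo those of $X_{-b},\dots,X_{-1}$. It is a nonincreasing sequence in $\{0,\dots,d\}$, so it is eventually constant. Call the constant $q+\nu$. Then $\delta_b=\nu b+O(1)$ by \eqref{eq:boundary}, and $\nu\ge0$ because $\delta_b\ge0$. The remaining assertions follow from \eqref{eq:two-sided} and \eqref{eq:Mb}.

(d) For $0<\alpha<\pi/2$, the reservoir \eqref{eq:example} has $\delta_b=0$, and its only possibly nonzero canonical correlation is $|\cos2\alpha|$. Equations \eqref{eq:example-cap} and \eqref{eq:two-sided} force $\bar c_{\ip}=1$, so $B_{\ip}(b)=\cos2\alpha$. This can take any value in $(-1,1)$.

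For $\alpha=0$ the readout is $(u_t,u_{t-1})$, with $\delta_b=1$, $m_b=0$ and $B_{\ip}(b)=1$. For $\alpha=\pi/2$ it is $(\eta_t,-\eta_{t-1})$, with $\delta_b=1$, $m_b=0$ and $B_{\ip}(b)=0$. Both ends are thus attained for a list of length one. For a longer list, run independent copies side by side. Their boundary terms add and their lists of correlations are concatenated.
\end{proof}

For the partition $\{A_{\ip},A_{\inn}\}$, parts (a) and (b) give
\[
\IPC(b)+\IC(b)=qb+\delta_b=\rank\Sigma_b,
\]
which is \eqref{eq:old} at $b=1$. The condition $q=d$ in part (c) holds whenever the readout carries independent white measurement noise with nonsingular covariance, however weak. Without some such condition the interval in (c) cannot be shortened: Proposition~\ref{prop:oscillation} gives a reservoir for which both endpoints are limit points.

The theorem also shows which part of the temperature tradeoff of Ref.~\cite{polloreno} survives in long windows.

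\begin{corollary}[Temperature in the bulk and at the boundary]
\label{cor:temperature}
Let $s_t=\mathsf Ks_{t-1}+\mathsf B_su_t+\sqrt T\,\mathsf B_n\eta_t\in\R^n$ and $X_t=\mathsf Cs_t$. Assume that $\mathsf K$ has spectral radius below one, and that $u_t\in\R^p$ and $\eta_t\in\R^k$ are independent standard Gaussian white sequences. Put $\Phi_{s,n}(\theta)=\mathsf C(1-e^{-i\theta}\mathsf K)^{-1}\mathsf B_{s,n}$. For all $b$ and all $T\ge0$,
\[
\Big|\IPC(b)-b\!\int\!\Tr\big[\Phi_s\Phi_s^*(\Phi_s\Phi_s^*+T\Phi_n\Phi_n^*)^+\big]d\mu\Big|\le n .
\]
If $[\Phi_s,\Phi_n]$ has full column rank at some frequency, then $|\IPC(b)-pb|\le n$ and $|\IC(b)-kb|\le n$ for all $b$ and all $T>0$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:affine}, Lemma~\ref{lem:density} and Theorem~\ref{thm:local}(b). Under the rank condition, the rational matrix $\Phi=[\Phi_s,\sqrt T\Phi_n]$ has full column rank almost everywhere, so $\Phi^*(\Phi\Phi^*)^+\Phi=I_{p+k}$. The traces of its two diagonal blocks are $c_{\ip}=p$ and $c_{\inn}=k$.
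\end{proof}

We next show that, apart from evenness and a Paley--Wiener condition, the bulk law is the only constraint on the two densities.

\begin{proposition}[Realizable densities]
\label{prop:realize}
Let $q\ge1$ be an integer. Two nonnegative measurable functions are the densities $c_{\ip},c_{\inn}$ of an independently driven fading-memory reservoir with this value of $q$ if and only if both of the following hold:
\begin{enumerate}
\item[(i)] up to null sets, they are even and their sum is $q$;
\item[(ii)] each of them vanishes almost everywhere or has an integrable logarithm.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the Kolmogorov--Szeg\H{o} theorem~\cite{rozanov}. A nonzero scalar stationary process is purely nondeterministic exactly when it has a spectral density with integrable logarithm. Moreover, every even density of this kind is $|\sum_{k\ge0}g_ke^{-ik\theta}|^2$ for a real square-summable sequence $g$.

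For necessity, (i) follows from Theorem~\ref{thm:local}(a) and the fact that $A_{\ip}\xi_t$ and $A_{\inn}\xi_t$ are real. The variable $\xi_t$ is a function of $(u_k,\eta_k)_{k\le t}$. By independence $A_{\ip}\xi_t=\E[\xi_t\mid\F^{\rm in}_t]$, so $A_{\ip}\xi_t$ and $A_{\inn}\xi_t$ are such functions too. By the zero--one law their coordinates are purely nondeterministic. If $c_{\ip}$ or $c_{\inn}$ is nonzero, it lies between the spectral density of a nonzero coordinate and $q$. This gives (ii).

Conversely, choose real causal filters $g$ and $h$, possibly zero, with squared moduli $c_{\ip}/q$ and $c_{\inn}/q$. Read out $q$ independent copies of $g*u+h*\eta$, where $u$ and $\eta$ are independent standard Gaussian white sequences. This readout is white with identity covariance, and \eqref{eq:spectral} gives the prescribed densities.
\end{proof}

\section{Frequency Bands and Boundary Geometry}
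\label{sec:geometry}

Theorem~\ref{thm:local} shows that a band $I$ receives total capacity $qb\,\mu(I)$ up to an error $M$, whatever the readout power in that band. The constant $M$ is optimal for general sectors. For bands it can be lowered, and this section finds its exact asymptotic value.

\subsection{A trace identity for bands}

Assume $M<\infty$. We work in the space $\PP_\infty$, which reduces $U$, and abbreviate
\[
\Pi=\Pi_\infty,\quad E=E_\infty,\quad D=\Pi-E,\quad\delta=\delta_\infty.
\]
For a sector $A$ that preserves $\PP_\infty$, the boundary term of a half-infinite window is $\Tr(AD)=\Tr(A\Pi A-AEA)$. The next lemma shows that for a band this trace does not change when the two compressions are reparametrized. Insensitivity of this kind is familiar from trace formulas for commutators and pairs of projectors~\cite{helton,avron}.

\begin{lemma}[Reparametrization invariance]
\label{lem:invariance}
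Let $I$ be open and $A=\chi_I$. For every real polynomial $\varphi$ with $\varphi(0)=0$ and $\varphi(1)=1$,
\begin{equation}
\Tr\big[\varphi(A\Pi A)-\varphi(AEA)\big]=\Tr(AD).
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi(x)=\varphi(x)-x=(x-x^2)r(x)$ with $r$ a polynomial, and put $\Psi=\psi(A\Pi A)-\psi(AEA)$. Since $D$ is trace class, so is $\Psi$. We must show that $\Tr\Psi=0$. Fix a compact set $K\subset I$.

\emph{The scalar model.} Let $P_+$ be the Hardy projector on $L^2(\mu)$, where $A$ and $\chi_K$ act by multiplication, and put $\Gamma=AP_+A$. Then $\Gamma-\Gamma^2=AP_+(1-A)P_+A$. Choose a smooth function $g$ equal to $1$ on $K$ and to $0$ outside $I$. We have
\[
\chi_KP_+(1-A)=\chi_K[g,P_+](1-A).
\]
The commutator is trace class, because $\|[e^{ik\theta},P_+]\|_1=|k|$ and $\sum_k|k||\hat g_k|<\infty$. Therefore
\[
\chi_K\psi(\Gamma)=\chi_KP_+(1-A)P_+A\,r(\Gamma)
\]
is trace class. Call its trace $\kappa$.

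\emph{Reduction to the model.} Let $Q$ be either $\Pi$ or $E$. Its range is invariant under $U$, and $\mathcal V_Q=\range(Q-UQU^*)$ has dimension at most $d$. The Wold decomposition of the isometry $U$ on $\range Q$ reads
\[
\range Q=\mathcal R\oplus\bigoplus_{t\ge0}U^t\mathcal V_Q,
\]
where $\mathcal R$ reduces $U$. The space $\mathcal G=\bigoplus_{t\in\Z}U^t\mathcal V_Q$ is orthogonal to $\mathcal R$ and reduces both $U$ and $Q$.

On $\mathcal G^\perp$, $Q$ is the projector onto $\mathcal R$ and commutes with $A$. There $AQA$ is a projector, so $\psi(AQA)=0$. On $\mathcal G$, the pair $(U,Q)$ is unitarily equivalent to $\dim\mathcal V_Q$ copies of $(e^{i\theta},P_+)$. Hence $\chi_K\psi(AQA)$ is trace class, with trace $\kappa\dim\mathcal V_Q$.

\emph{Cancellation.} The two dimensions agree, since
\[
\dim\mathcal V_\Pi-\dim\mathcal V_E=\Tr(D-UDU^*)=0 .
\]
Thus $\Tr(\chi_K\Psi)=0$. Let $K$ increase to $I$ along a sequence. Then $\chi_K\to A$ strongly, and $A\Psi=\Psi$, so $\Tr\Psi=0$.
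\end{proof}

\subsection{The arcsine law}

We are now free to choose $\varphi$. The best choice approximates $(2/\pi)\arcsin\sqrt x$, which turns eigenvalues of the compressions into angles between subspaces.

\begin{theorem}[Sharp conservation law in frequency bands]
\label{thm:arcsine}
Consider a stationary reservoir with $M<\infty$, and put
\[
\Lambda=\frac2\pi\sum_j\arcsin\sigma_j,\qquad \varepsilon_b=\|(E-E_b)D\|_1 .
\]
Then $\varepsilon_b\to0$, and the following hold.
\begin{enumerate}
\item[(a)] For every Borel set $I$ and every $b\in\N$,
\begin{equation}
\label{eq:arcsine}
\big|\IPC(b;I)+\IC(b;I)-qb\,\mu(I)\big|\le\Lambda+\varepsilon_b .
\end{equation}
\item[(b)] If $d=1$, then $|B_A(b)|\le\Lambda+\varepsilon_b$ for every sector $A$, and in particular for $\IPC$ and $\IC$ separately.
\item[(c)] If all $\sigma_j<1$, then $|B_A(b)-\Tr(AD)|\le\varepsilon_b$ for every sector $A$, so every boundary term converges.
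\item[(d)] For every finite list of numbers in $(0,1)$ there is a linear-Gaussian reservoir with these nonzero $\sigma_j$ for which the left side of \eqref{eq:arcsine}, with $I=[-\pi/2,\pi/2]$, tends to $\Lambda$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:finite} shows that $\varepsilon_b\to0$, and that for each sector $A$ and each $b$ there is $z\in[0,\delta]$ with
\begin{equation}
\label{eq:reduction}
|B_A(b)-\Tr(AD)+z|\le\varepsilon_b .
\end{equation}
When $\delta=0$, this is (c).

(a) Let $I$ be open and $A=\chi_I$. Take the normal form \eqref{eq:normal} with $b=\infty$. Enlarge the space to $\PP_\infty\oplus\mathbb C^\delta$, and use an ONB of $\mathbb C^\delta$ as the missing vectors $e_j$ with $\vartheta_j=\pi/2$. For $0\le s\le1$, let $Q_s$ project onto the closed span of the vectors
\begin{equation}
\label{eq:path}
x_j(s)=e_j\cos(s\vartheta_j)+p_j\sin(s\vartheta_j).
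\end{equation}
Then $Q_0=E\oplus1$ and $Q_1=\Pi\oplus0$. For $\iota\in\{0,1\}$ put $\hat A=A\oplus\iota$. If $\varphi$ is as in Lemma~\ref{lem:invariance}, then
\[
\Tr\big[\varphi(\hat AQ_1\hat A)-\varphi(\hat AQ_0\hat A)\big]=\Tr(AD)-\iota\delta .
\]
Lemma~\ref{lem:rotation} therefore gives
\[
|\Tr(AD)-\iota\delta|\le2\sup_{0\le x\le1}\sqrt{x(1-x)}\,|\varphi'(x)|\;\sum_j\vartheta_j .
\]

The functions $f_k(x)=\min\{k,1/(\pi\sqrt{x(1-x)})\}$ are continuous on $[0,1]$, and their integrals tend to $1$. Choose real polynomials $r_k$ with $|r_k-f_k|\le1/k$ on $[0,1]$, and take $\varphi(x)=\int_0^xr_k\big/\int_0^1r_k$. As $k\to\infty$, the upper limit of the supremum above is at most $1/\pi$. Hence
\begin{equation}
\label{eq:both}
|\Tr(AD)|\le\Lambda,\qquad|\Tr(AD)-\delta|\le\Lambda .
\end{equation}

The map $I\mapsto\Tr(\chi_ID)$ is a finite signed Borel measure, so outer regularity extends \eqref{eq:both} to all Borel sets. By convexity, $|\Tr(\chi_ID)-z|\le\Lambda$ for all $z\in[0,\delta]$. The left side of \eqref{eq:arcsine} equals $|B_{\chi_I}(b)|$, so \eqref{eq:reduction} completes the proof of (a).

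(b) If $d=1$, then $X_0$ is a cyclic vector for $U$ and $U^*$ on $\PP_\infty$. The compression of $A$ to $\PP_\infty$ commutes with $U$, so it is a Borel function $h$ of the frequency, with $0\le h\le1$. Since $h$ is the average over $x\in[0,1]$ of the indicators of $\{h>x\}$, $B_A(b)$ is an average of band boundary terms. Now apply (a).

(d) Fix $0<a<1$ and let $X_t=aX_{t-1}+u_t+au_{t-1}$, where $u$ is a standard Gaussian white sequence. Identify $u_t$ with $z^t\in L^2(\mu)$, where $z=e^{i\theta}$. Then $X_t=z^t(z+a)/(z-a)$. The filter has a causal inverse, so $\range E=zH^2$. Put
\[
\beta_a=\frac{z-a}{1-az},\qquad k_a=\frac{\sqrt{1-a^2}}{1-az},\qquad \omega=\frac z{\beta_a}.
\]
Then $|\omega|=1$ on the circle, and $(1+az)/(1-az)$ is invertible in $H^\infty$. It follows that
\[
\range E=\omega\beta_aH^2,\qquad\range\Pi=\omega\beta_{-a}H^2 .
\]
The unit vector $k_{\pm a}$ spans $H^2\ominus\beta_{\pm a}H^2$, and hence
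\[
D=(\omega k_a)(\omega k_a)^*-(\omega k_{-a})(\omega k_{-a})^* .
\]

Since $\langle k_a,k_{-a}\rangle=(1-a^2)/(1+a^2)$, the nonzero eigenvalues of $D$ are $\pm\sigma$ with $\sigma=2a/(1+a^2)$. By Lemma~\ref{lem:normal}, $\sigma$ is the only nonzero canonical correlation, and it can take any value in $(0,1)$. Using $|k_a|^2=\sum_{l\in\Z}a^{|l|}z^l$ and $I=[-\pi/2,\pi/2]$, we get
\begin{align*}
\Tr(\chi_ID)&=\frac4\pi\sum_{l\ge1\text{ odd}}\frac{a^l\sin(l\pi/2)}{l}\\
&=\frac4\pi\arctan a=\frac2\pi\arcsin\sigma .
\end{align*}
Run independent copies side by side, one for each entry of the list, and apply (c).
\end{proof}

For $0<\sigma<1$ we have $(2/\pi)\arcsin\sigma<\sigma$. The example of Sec.~\ref{sec:simple} therefore shows that part (b) fails for $d=2$. Bands and general sectors have different optimal constants.

\subsection{The innovation subspace of a window}

Reference~\cite{polloreno} obtains an extensive subspace with an innovation variance floor by assuming that the innovation autocovariances have a small sum. If the window is whitened as a whole, the bulk law gives such a subspace with no assumption on temporal dependence. Let $N_b$ be the covariance of the stacked innovations $\Delta X_1,\dots,\Delta X_b$. For $0<\tau<1$, let $L_\tau(b)$ count the eigenvalues of $\Sigma_b^{+/2}N_b\Sigma_b^{+/2}$ that are at least $\tau$.

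\begin{corollary}[An extensive variance floor without mixing]
For every stationary reservoir and every $b\in\N$,
\begin{equation}
L_\tau(b)\ \ge\ \frac{b(\bar c_{\inn}-\tau q)-m_b}{1-\tau}.
\end{equation}
In particular, $L_\tau(b)$ grows linearly in $b$ whenever $\tau q<\bar c_{\inn}$.
\end{corollary}

\begin{proof}
The nonzero eigenvalues in question are those of the compression of $A_{\inn}$ to $\HH_b$. Let $\Pi'_b$ project onto the span of the $qb$ vectors $x_j$ with $\sigma_j(b)<1$. By Lemma~\ref{lem:normal}, the negative part of $\Pi'_b-E_b$ has trace $m_b$, so $\Tr(A_{\inn}\Pi'_b)\ge b\,\bar c_{\inn}-m_b$.

Suppose that the compression of $A_{\inn}$ to $\range\Pi'_b$ has exactly $L'$ eigenvalues that are at least $\tau$. Its trace is then at most $L'+\tau(qb-L')$. Solving for $L'$ gives the stated bound, and $L_\tau(b)\ge L'$ by the min--max principle. Linear growth follows from $m_b=o(b)$.
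\end{proof}

\section{Conclusion}

For a stationary reservoir, the rank in the conservation law \eqref{eq:old} is a sum of two integers with separate balances. The bulk integer $q$ is shared between predictable and innovation tasks at each frequency, and the integer $\delta_b$ is shared between their boundary terms (Theorem~\ref{thm:local}). The output correlations limit every boundary term. The optimal limit is $\sum_j\sigma_j$ for a general sector, and it is asymptotically $(2/\pi)\sum_j\arcsin\sigma_j$ for a frequency band (Theorem~\ref{thm:arcsine}).

Two consequences for design follow. A reservoir with finite total memory cannot concentrate more than a bounded amount of extra capacity in a chosen band, however long the window. In a linear reservoir whose outputs separate the input and noise channels, temperature changes only a bounded part of the capacity.

These results concern exact population capacities in the stationary regime. Poorly conditioned directions of a window count in full, and we have not studied how many samples are needed to use them.

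\appendix
\section{Technical lemmas}
\label{app:lemmas}

\begin{lemma}[From half-infinite to finite windows]
\label{lem:finite}
Let $M<\infty$. Then $\varepsilon_b\to0$, and for every sector $A$ and every $b\in\N$ there is $z\in[0,\delta]$ such that \eqref{eq:reduction} holds.
\end{lemma}

\begin{proof}
On $\PP_\infty$ put $L=1-\Pi$ and $R=E-E_b=1-P_b$. Since $R=RE$, we have $RL=-RD$. The projectors $R$ tend strongly to zero and $D$ is trace class, so $\varepsilon_b=\|RL\|_1\to0$.

Define $V:\range L\oplus\range R\to\PP_\infty$ on the external direct sum by $V(x,y)=x+y$. A vector in both ranges is orthogonal to every readout, so $V$ is injective. Let $J$ project onto the closure of its range. We have
\[
VV^*=L+R,\qquad V^*V=1+\begin{pmatrix}0&LR\\ RL&0\end{pmatrix}.
\]
By polar decomposition, $VV^*$ restricted to $\range J$ is unitarily equivalent to $V^*V$. The nonzero eigenvalues of $\Theta=L+R-J$ are therefore the nonzero singular values of $RL$, taken with both signs. So $\Tr\Theta=0$ and $|\Tr(A\Theta)|\le\varepsilon_b$, where operators on $\PP_\infty$ are extended by zero to $L^2_0$.

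The range of $1-J$ is $\HH_\infty\cap\PP_b$, which contains $\HH_b$. Hence $Z=1-J-\Pi_b$ is a projector. Substituting the definitions gives
\[
D_b=D-Z+\Theta .
\]
Thus $Z$ is trace class, with $\Tr Z=\delta-\delta_b\le\delta$. Take $z=\Tr(AZ)$.
\end{proof}

The next lemma is a trace version of the triangle inequality for principal angles~\cite{qiu,knyazev}, proved along the direct rotation of Ref.~\cite{davis}.

\begin{lemma}[Change of a trace along a rotation]
\label{lem:rotation}
Let $Q_s$ be defined by \eqref{eq:path}, with $\sum_j\vartheta_j<\infty$. For any projector $\hat A$ and any real polynomial $\varphi$,
\[
\big|\Tr[\varphi(\hat AQ_1\hat A)-\varphi(\hat AQ_0\hat A)]\big|\le2\lambda\sum_j\vartheta_j,
\]
where $\lambda=\sup_{0\le x\le1}\sqrt{x(1-x)}\,|\varphi'(x)|$.
\end{lemma}

\begin{proof}
For $\vartheta_j>0$ put $y_j(s)=-e_j\sin(s\vartheta_j)+p_j\cos(s\vartheta_j)$, and let
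\[
Y_s=\sum_j\vartheta_j\,y_j(s)x_j(s)^*.
\]
Then $Y_s=(1-Q_s)Y_sQ_s$ and $\|Y_s\|_1=\sum_j\vartheta_j$. The series converges in trace norm uniformly in $s$. Hence $Q_s-Q_0$ is continuously differentiable in trace norm, with derivative $Y_s+Y_s^*$. Put $\Gamma_s=\hat AQ_s\hat A$. Cyclicity of the trace gives
\[
\frac{d}{ds}\Tr[\varphi(\Gamma_s)-\varphi(\Gamma_0)]=2\operatorname{Re}\Tr(W_sY_s),
\]
where $W_s=Q_s\hat A\varphi'(\Gamma_s)\hat A(1-Q_s)$.

Let $V=\hat AQ_s$, so that $VV^*=\Gamma_s$. We have $\hat A(1-Q_s)\hat A=\hat A-\Gamma_s$, the projector $\hat A$ commutes with $\Gamma_s$, and $\hat AV=V$. Therefore
\[
W_sW_s^*=V^*h(\Gamma_s)^2V,\qquad h(x)=\sqrt{1-x}\,|\varphi'(x)| .
\]
It follows that $\|W_s\|^2=\|h(\Gamma_s)\Gamma_sh(\Gamma_s)\|\le\lambda^2$. The derivative is thus at most $2\lambda\sum_j\vartheta_j$ in absolute value. Integrate over $0\le s\le1$.
\end{proof}

\begin{proposition}[The capacity per step need not converge]
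\label{prop:oscillation}
There is a Gaussian reservoir, given by a causal linear filter with exponentially decaying coefficients, with $\bar c_{\ip}=1$, $\nu=1$ and
\[
\liminf_{b\to\infty}\frac{\IPC(b)}b=1,\qquad\limsup_{b\to\infty}\frac{\IPC(b)}b=2 .
\]
\end{proposition}

\begin{proof}
Take $u$ and $\eta$ as in Sec.~\ref{sec:simple}. Let $n_j=j!$, and let $w^{(j)}$ be $u$ for odd $j$ and $\eta$ for even $j$. Read out
\[
X_t=(u_t,\eta_t,Y_t),\qquad Y_t=\sum_{j\ge1}e^{-n_j}w^{(j)}_{t-n_j}.
\]
Here $\xi_t=(u_t,\eta_t)$, so $q=2$ and $\bar c_{\ip}=1$. Moreover $\HH_b=\range E_b\oplus\mathcal K_b$, where $\mathcal K_b$ is spanned by $P_0Y_1,\dots,P_0Y_b$. Thus $\delta_b=\dim\mathcal K_b\le b$.

Let $b=n_j$. For $n_{j-1}<t\le n_j$, the variable $P_0Y_t$ consists of the terms of $Y_t$ with index at least $j$. For coefficients $v_t$ supported on this range,
\[
\Big\|e^{n_j}\sum_tv_tP_0Y_t-\sum_tv_tw^{(j)}_{t-n_j}\Big\|\le\|v\|_2\sum_{i>j}e^{n_j-n_i}.
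\]
The last sum tends to zero, while $\sum_tv_tw^{(j)}_{t-n_j}$ has norm $\|v\|_2$. For large $j$, then, $\mathcal K_b$ contains a subspace of dimension $b(1-1/j)$ whose unit vectors lie uniformly within $o(1)$ of one sector. That sector is the predictable one for odd $j$ and the innovation one for even $j$.

Hence $\nu=1$, and $\IPC(n_j)/n_j$ tends to $2$ along odd $j$ and to $1$ along even $j$. By Theorem~\ref{thm:local}(c), there are no limit points outside $[1,2]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{dambre} J. Dambre, D. Verstraeten, B. Schrauwen, and S. Massar, Information processing capacity of dynamical systems, Sci. Rep. \textbf{2}, 514 (2012).

\bibitem{hu} F. Hu \emph{et al.}, Tackling sampling noise in physical systems for machine learning applications: Fundamental limits and eigentasks, Phys. Rev. X \textbf{13}, 041020 (2023).

\bibitem{note} A. M. Polloreno, R. R. W. Wang, and N. A. Tezak, A note on noisy reservoir computation, arXiv:2302.10862.

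\bibitem{kubota} T. Kubota, H. Takahashi, and K. Nakajima, Unifying framework for information processing in stochastically driven dynamical systems, Phys. Rev. Research \textbf{3}, 043135 (2021).

\bibitem{jungling} T. J\"ungling, T. Lymburn, and M. Small, Consistency capacity of reservoir computers, arXiv:2105.13473.

\bibitem{polloreno} A. M. Polloreno, Innovation capacity of dynamical learning systems, arXiv:2601.07257.

\bibitem{kotoku} S. Kotoku \emph{et al.}, Reconstructing the information processing capacity of physical systems from noisy observations, arXiv:2609.11268.

\bibitem{nokkala} J. Nokkala, F. Centrone, and F. Arzani, A hidden bottleneck in classical and quantum linear reservoir computing, arXiv:2605.29071.

\bibitem{sakemi} Y. Sakemi, K. Morino, T. Leleu, and K. Aihara, Model-size reduction for reservoir computing by concatenating internal states through time, arXiv:2006.06218.

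\bibitem{grenander} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications} (University of California Press, 1958).

\bibitem{mnt} A. M\'at\'e, P. Nevai, and V. Totik, Strong and weak convergence of orthogonal polynomials, Amer. J. Math. \textbf{109}, 239 (1987).

\bibitem{tilli} P. Tilli, On the asymptotic spectrum of Hermitian block Toeplitz matrices with Toeplitz blocks, Math. Comp. \textbf{66}, 1147 (1997).

\bibitem{landau} H. J. Landau and H. O. Pollak, Prolate spheroidal wave functions, Fourier analysis and uncertainty III, Bell Syst. Tech. J. \textbf{41}, 1295 (1962).

\bibitem{ginovyan} M. S. Ginovyan, A. A. Sahakyan, and M. S. Taqqu, The trace problem for Toeplitz matrices and operators and its impact in probability, arXiv:1304.6703.

\bibitem{chong} C. H. Chong and F. Mies, Likelihood asymptotics of stationary Gaussian arrays, arXiv:2502.09229.

\bibitem{rozanov} Yu. A. Rozanov, \emph{Stationary Random Processes} (Holden-Day, 1967).

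\bibitem{akaike} H. Akaike, Markovian representation of stochastic processes by canonical variables, SIAM J. Control \textbf{13}, 162 (1975).

\bibitem{jewell} N. P. Jewell and P. Bloomfield, Canonical correlations of past and future for time series: Definitions and theory, Ann. Statist. \textbf{11}, 837 (1983).

\bibitem{halmos} P. R. Halmos, Two subspaces, Trans. Amer. Math. Soc. \textbf{144}, 381 (1969).

\bibitem{davis} C. Davis and W. M. Kahan, The rotation of eigenvectors by a perturbation III, SIAM J. Numer. Anal. \textbf{7}, 1 (1970).

\bibitem{knyazev} A. V. Knyazev and M. E. Argentati, Majorization for changes in angles between subspaces, Ritz values, and graph Laplacian spectra, SIAM J. Matrix Anal. Appl. \textbf{29}, 15 (2006).

\bibitem{qiu} L. Qiu, Y. Zhang, and C.-K. Li, Unitarily invariant metrics on the Grassmann space, SIAM J. Matrix Anal. Appl. \textbf{27}, 507 (2005).

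\bibitem{helton} J. W. Helton and R. E. Howe, Integral operators: Commutators, traces, index and homology, in Lecture Notes in Mathematics Vol.~345 (Springer, 1973).

\bibitem{avron} J. Avron, R. Seiler, and B. Simon, The index of a pair of projections, J. Funct. Anal. \textbf{120}, 220 (1994).

\end{thebibliography}

\end{document}
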